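\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\est}[1]{\widehat{#1}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\matC}{\mathbb{C}}
\newcommand{\matH}{\mathbb{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Gs}{\overline{G}^*}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dmin}{d_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\real}{Re}

\title{A short proof of the recovery guarantees for\\ dynamic angular synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

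\begin{document}
\maketitle

\begin{abstract}
In dynamic angular synchronization, $n$ unknown phases drift smoothly over $T$ time points and are observed through noisy pairwise offsets. Araya, Cucuringu and Tyagi bounded the error of an estimator that smooths the data in time and then rounds a leading eigenvector, both for Gaussian noise and for sparse measurements with outliers. We recover their guarantees in full by one short, self-contained argument for the two models. It uses neither eigenvector perturbation theory nor the Hanson--Wright inequality. The anchored spectral estimate is obtained by rounding the first column of a nearest rank-one matrix, so its analysis consists of two triangle inequalities. The noise is handled by one Gaussian integral. With a few more lines, the squared error rate improves by a factor $n$ for Gaussian noise, and for outliers with a constant sampling probability.
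\end{abstract}

\tableofcontents

\section{Introduction}
Group synchronization asks for $n$ elements of a group, given corrupted values of some of their ratios. It models tasks such as aligning clocks in a network, orienting cryo-EM images and ranking from comparisons. The ratios do not change when all elements are shifted by a common factor. One therefore either measures the error modulo this shift, or fixes one element as an anchor.

\subsection{Angular synchronization}
For the group $\mathrm{SO}(2)$, the unknown is a vector $g^*\in\matC^n$ with entries of modulus one, and the data form a noisy, possibly incomplete copy of $g^*(g^*)^\He$. The spectral method of Singer \cite{Singer} returns the phases of the entries of a leading eigenvector of the data. Two standard settings for its analysis are the additive Gaussian noise (AGN) model \cite{BBS} and the Outliers model \cite{Singer}.

\subsection{Dynamic angular synchronization}
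Araya, Cucuringu and Tyagi \cite{ACT} introduced a version with $T$ anchored signals $g^*(1),\dots,g^*(T)$ whose quadratic variation in time is at most $S_T$. The estimator they analyze removes the high temporal frequencies from the data, and then runs the spectral method at each time. Their main results bound its squared error at the rate $T^{2/3}S_T^{1/3}$. The error per time point can thus tend to zero even if the individual measurement graphs are disconnected.

\paragraph{Main contributions.}
We prove all four main results of \cite{ACT} (Theorems 1, 2 and Corollaries 1, 2 in the arXiv numbering), for the same estimator and tuning parameter. They are contained in Theorem \ref{thm:main} and Corollary \ref{cor:main} below. The proof is simpler in two places.
\begin{itemize}
\item \emph{Local synchronization.} The argument of \cite{ACT} invokes the Davis--Kahan theorem, passes to a distance modulo an auxiliary phase, and then compares that phase with the phase at the anchor, using an inequality of \cite{LYS} twice. We work with the matrix $uu^\He$ in place of the eigenvector $u$. Its first column is already anchored, so no phase has to be chosen or compared. The whole step reduces to the single line \eqref{eq:chain}.

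\item \emph{Noise.} In \cite{ACT} each model has its own variance lemma. The noise is split into two halves and into real and imaginary parts, and the Hanson--Wright inequality is applied to the pieces. For outliers, second moments are also computed. We observe that the final bounds need only the subgaussian norm of an entry and the dimension of the low-frequency space. One computation on a real space of Hermitian matrices then covers both models.
\end{itemize}
As a by-product, Proposition \ref{prop:sharper} lowers the factor $n^{5/3}$ in the rate of \cite{ACT} to $n^{2/3}$ when the sampling probability is constant in time. The main proof does not use this refinement.

\subsection{Related work}
\paragraph{Smoothing in time.}
The only earlier proof of these guarantees that we know is the one in \cite{ACT}. We keep its bias--variance decomposition, its bias estimate and its frequency cutoff, which follow the analysis of Laplacian eigenmaps in \cite{SWT}. The papers \cite{AKT,Tyagi} treat related problems with linear measurements and different estimators.

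\paragraph{Spectral synchronization.}
In the static problem, Bandeira, Boumal and Singer \cite[Lemma 4.1]{BBS} and Boumal \cite[Lemma 6]{Boumal} already use the optimality of a leading eigenvector in place of perturbation theory. Their bounds hold modulo a global phase, and so leave the anchoring step to be done. The link between this optimality and least squares is standard; see \cite[Section 1]{Boumal}. The nearest-point inequality \eqref{eq:nearest} is folklore, notably in low-rank approximation. For entrywise normalization it is the $\ell_2$ case of \cite[Proposition 1]{LYS}.

\paragraph{Quadratic forms.}
The Gaussian integral in Lemma \ref{lem:var} is the device used by Hsu, Kakade and Zhang \cite{HKZ}. We need it only for a projection, where it takes one line, and we give that line in full.

\subsection{Paper structure}
Section \ref{sec:setup} defines the models and the estimator. Section \ref{sec:analysis} contains the entire proof of the main results, and Section \ref{sec:conclusion} concludes. The refinement in $n$ is proved in Appendix \ref{app:sharper}.

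\section{Problem setup and algorithm}\label{sec:setup}

\subsection{Notation}
Let $n\ge2$, $T\ge1$ and $[T]=\{1,\dots,T\}$. The letter $C$ denotes an absolute constant, not always the same. We write $X^\He$ for the conjugate transpose, $e_1$ for the first coordinate vector, and $\calC_n=\{z\in\matC^n:|z_i|=1\text{ for all }i\}$. For $z\in\matC\setminus\{0\}$ put $\ph(z)=z/|z|$, and put $\ph(0)=1$. The subgaussian norm of a real or complex random variable is $\norm{\xi}_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|\xi|^q)^{1/q}$.

Let $\matH$ be the set of sequences $X=(X(1),\dots,X(T))$ of Hermitian $n\times n$ matrices. It is a \emph{real} Euclidean space of dimension $n^2T$, with
\[
\langle X,Y\rangle=\sum_k\Tr\big(X(k)Y(k)\big),\qquad \norm{X}_F^2=\sum_k\norm{X(k)}_F^2 .
\]
For a sequence of vectors we likewise write $\norm{g}_2^2=\sum_k\norm{g(k)}_2^2$.

\subsection{Problem setup}
The models and assumptions are those of \cite{ACT}. The unknowns are $g^*(1),\dots,g^*(T)\in\calC_n$.

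\begin{assumption}[Anchoring]\label{as:anchor}
$g_1^*(k)=1$ for every $k\in[T]$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$\sum_{k=1}^{T-1}\norm{g^*(k+1)-g^*(k)}_2^2\le S_T$.
\end{assumption}

Put $G^*(k)=g^*(k)g^*(k)^\He$ and $\Gs(k)=G^*(k)-I_n$. We observe $A\in\matH$. Its diagonal entries are zero, and the entries $A_{ij}(k)$ with $i<j$ and $k\in[T]$ are independent.

\paragraph{AGN model.}
Here $A_{ij}(k)=G^*_{ij}(k)+\sigma W_{ij}(k)$, where $\sigma\ge0$ and the real and imaginary parts of $W_{ij}(k)$ are independent $\mathcal N(0,1/2)$ variables. Set $d(k)=1$ and $\kappa=\sigma$.

\paragraph{Outliers model.}
Here $A_{ij}(k)$ equals $G^*_{ij}(k)$ with probability $(1-\eta)p(k)$, is uniform on the unit circle with probability $\eta p(k)$, and is zero otherwise. Let $Q(p)$ be the subgaussian norm of a centered Bernoulli$(p)$ variable, and set
\[
d(k)=(1-\eta)p(k),\qquad Q=\eta+Q(\eta)+\max_kQ(p(k)),\qquad \kappa=2Q .
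\]

Let $D$ multiply the $k$th term of a sequence by $d(k)$. In both models,
\[
A=D\Gs+R,\qquad \E R=0 .
\]
We write $\bar d=T^{-1}\sum_kd(k)$ and $\dmin=\min_kd(k)$.

\subsection{Smoothness constrained estimator}
The Laplacian $L$ of the path on $[T]$ satisfies $x^\He Lx=\sum_{k<T}|x(k+1)-x(k)|^2$. Its eigenvectors and eigenvalues are
\[
v_\ell(k)=\cos\frac{\pi\ell(k-1/2)}{T},\qquad \lambda_\ell=4\sin^2\frac{\pi\ell}{2T},\qquad 0\le\ell<T,
\]
since $2v_\ell(k)-v_\ell(k-1)-v_\ell(k+1)=\lambda_\ell v_\ell(k)$, $v_\ell(0)=v_\ell(1)$ and $v_\ell(T+1)=v_\ell(T)$. For $\tau\in[T]$, let $P_\tau$ be the orthogonal projection onto the span of $v_0,\dots,v_{\tau-1}$, and let $P_\tau^\perp=I-P_\tau$. We apply these operators to sequences of vectors or matrices entry by entry. As $P_\tau$ is a real matrix, it acts on $\matH$ as an orthogonal projection of rank $n^2\tau$.

The estimator \cite[Algorithm 4]{ACT} has two stages.
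\begin{itemize}
\item \textbf{Matrix denoising.} Compute $\est G=P_\tau A$.
\item \textbf{Local synchronization.} For each $k$, take any unit eigenvector $u$ for the largest eigenvalue of $\est G(k)$, and set $\est g_i(k)=\ph(u_i)\overline{\ph(u_1)}$.
\end{itemize}
The algorithm in \cite{ACT} also replaces $\est G(k)$ by its Hermitian part. This has no effect, because $\est G\in\matH$.

The last assumption limits the fluctuation of the sampling probabilities.

\begin{assumption}\label{as:D}
For some $\mu\ge1$ and all $\tau\in[T]$, $\norm{P_\tau^\perp D\Gs}_F^2\le\mu\bar d^2\norm{P_\tau^\perp\Gs}_F^2$.
\end{assumption}

It holds with $\mu=1$ when $d(k)$ is constant. In particular it is no restriction in the AGN model, where we take $\mu=\bar d=\dmin=1$. Assumptions \ref{as:anchor}--\ref{as:D} are in force from now on.

\section{Analysis}\label{sec:analysis}
Section \ref{sec:denoise} bounds the denoising error $\Delta:=\est G-D\Gs$. Section \ref{sec:local} shows that it controls $\est g-g^*$.

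\subsection{Matrix denoising under both models}\label{sec:denoise}
The two terms of $\Delta=P_\tau R-P_\tau^\perp D\Gs$ are orthogonal, so
\begin{equation}\label{eq:pyth}
\norm{\Delta}_F^2=\norm{P_\tau^\perp D\Gs}_F^2+\norm{P_\tau R}_F^2 .
\end{equation}

\begin{lemma}[Bias bound]\label{lem:bias}
For every $\tau\in[T]$, $\norm{P_\tau^\perp\Gs}_F^2\le nT^2S_T\,\tau^{-2}\,\ind_{\tau<T}$.
\end{lemma}

\begin{proof}
We have $P_T^\perp=0$. For $\tau<T$ we have $L\succeq\lambda_\tau P_\tau^\perp$, and $\lambda_\tau\ge4\tau^2/T^2$ because $\sin(\pi y/2)\ge y$ on $[0,1]$. Hence every $x\in\matC^T$ satisfies
\begin{equation}\label{eq:poincare}
\norm{P_\tau^\perp x}_2^2\le\frac{T^2}{4\tau^2}\,\ind_{\tau<T}\sum_{k<T}|x(k+1)-x(k)|^2 .
\end{equation}
For $g,h\in\calC_n$, the matrix $gg^\He-hh^\He=(g-h)g^\He+h(g-h)^\He$ has Frobenius norm at most $2\sqrt n\norm{g-h}_2$. Thus $\sum_{k<T}\norm{\Gs(k+1)-\Gs(k)}_F^2\le4nS_T$. Now sum \eqref{eq:poincare} over the entries of $\Gs$.
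\end{proof}

\begin{lemma}[Variance bound]\label{lem:var}
Let $\Pi$ be an orthogonal projection of rank $m$ on $\matH$, and let $\delta\in(0,1)$. In either model, with probability at least $1-\delta$,
\[
\norm{\Pi R}_F^2\le128\,\kappa^2\big(m+\log(1/\delta)\big).
\]
\end{lemma}

\begin{proof}
\emph{Entries.} We first check that $\norm{R_{ij}(k)}_{\psi_2}\le\kappa$. In the AGN model, use $\E|W_{ij}(k)|^{2\ell}=\ell!\le\ell^\ell$ with $\ell=\lceil q/2\rceil\le q$. In the Outliers model, write $A_{ij}(k)=h((1-b)\gamma+b\zeta)$. Here $\gamma=G^*_{ij}(k)$, $|\zeta|=1$, and $h,b$ are Bernoulli variables with means $p=p(k)$ and $\eta$. Then
\[
|R_{ij}(k)|=\big|(h-p)(1-\eta)\gamma+h(\eta-b)\gamma+hb\zeta\big|\le|h-p|+2|b-\eta|+\eta ,
\]
and the right side has subgaussian norm at most $2Q$.

\emph{Linear forms.} Let $\xi$ be real and centered with $\norm{\xi}_{\psi_2}\le K$, and let $\xi'$ be an independent copy. The usual symmetrization, by Jensen's inequality and $(2\ell)!\ge\ell!\,\ell^\ell$, gives
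\[
\E e^{\xi}\le\E e^{\xi-\xi'}=\E\cosh(\xi-\xi')\le1+\sum_{\ell\ge1}\frac{(2K)^{2\ell}(2\ell)^\ell}{(2\ell)!}\le e^{8K^2}.
\]
For fixed $Y\in\matH$, apply this to the independent terms of $\langle Y,R\rangle=\sum_k\sum_{i<j}2\real(\overline{Y_{ij}(k)}R_{ij}(k))$, with $K=2\kappa|Y_{ij}(k)|$. We obtain
\begin{equation}\label{eq:mgf}
\E e^{\langle Y,R\rangle}\le e^{16\kappa^2\norm{Y}_F^2}.
\end{equation}

\emph{The projection.} If $\kappa=0$ then $R=0$ almost surely. Otherwise, let $Z$ be a standard Gaussian vector in the range of $\Pi$, independent of $R$. Integrating $e^{\langle Z,R\rangle/(8\kappa)}$ in the two possible orders, and using \eqref{eq:mgf}, gives
\[
\E\exp\frac{\norm{\Pi R}_F^2}{128\kappa^2}=\E\exp\frac{\langle Z,R\rangle}{8\kappa}\le\E\exp\frac{\norm{Z}_F^2}{4}=2^{m/2}\le e^m .
\]
Markov's inequality finishes the proof.
\end{proof}

By \eqref{eq:pyth}, Assumption \ref{as:D} and the two lemmas, for each $\tau\in[T]$ we have, with probability at least $1-\delta$,
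\begin{equation}\label{eq:alltau}
\norm{\Delta}_F^2\le\frac{\mu\bar d^2nT^2S_T}{\tau^2}\,\ind_{\tau<T}+128\,\kappa^2\big(n^2\tau+\log(1/\delta)\big).
\end{equation}

\paragraph{Choice of $\tau$.}
To express \eqref{eq:alltau} in the form used in \cite{ACT}, define $\nu$ and $r$ as follows.
\[
\begin{array}{l|c|c|c}
\text{Model}&\nu&r&\text{Range of }\delta\\ \hline
\text{AGN}&\sigma^2&\sigma^2\log(4/\delta)&(0,1)\\
\text{Outliers}&\tilde f:=f+Q^2\log(1/\delta)&0&(0,1/e)
\end{array}
\]
Here $f=p_{\max}\eta+(1-\eta)^2V+p_{\max}V(1-\eta)$, with $p_{\max}=\max_kp(k)$ and $V=\max_kp(k)(1-p(k))$. We use only that $f\ge0$. In both models, the cutoff of \cite{ACT} is
\begin{equation}\label{eq:tau}
\tau^*=\min\{1+\lfloor t\rfloor,\,T\},\qquad t=\Big(\frac{\mu\bar d^2T^2S_T}{n\nu}\Big)^{1/3}.
\end{equation}
If $\nu=0$ we take $t=\infty$ and $\tau^*=T$.

\begin{theorem}[Main result: matrix recovery]\label{thm:main}
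In either model, let $\delta$ be in the stated range and let $\tau=\tau^*$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\norm{\est G-D\Gs}_F^2\le C\Big(\frac{\mu\bar d^2nT^2S_T}{1+t^2}\,\ind_{\tau^*<T}+\nu n^2\min\{1+t,T\}+r\Big).
\end{equation}
If moreover $T\ge\big(n\nu/(\mu\bar d^2S_T)\big)^{1/2}$, that is, $t\ge1$, then on the same event
\begin{equation}\label{eq:rate}
\norm{\est G-D\Gs}_F^2\le C\Big(\nu^{2/3}(\mu\bar d^2)^{1/3}n^{5/3}T^{2/3}S_T^{1/3}+r\Big).
\end{equation}
\end{theorem}

\begin{proof}
If $\nu=0$, then $\kappa=0$ and \eqref{eq:alltau} gives $\Delta=0$. Let $\nu>0$. We have
\begin{equation}\label{eq:absorb}
\kappa^2\big(m+\log(1/\delta)\big)\le8\nu m+r\qquad\text{for all }m\ge1 .
\end{equation}
This is immediate for AGN, and for outliers it follows from $x+y\le2xy$ for $x,y\ge1$. Also $\tau^*\le\min\{1+t,T\}$. If $\tau^*<T$, then $\tau^*\ge\max\{1,t\}$, so $2(\tau^*)^2\ge1+t^2$. Substituting in \eqref{eq:alltau} gives \eqref{eq:main}.

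Since $\mu\bar d^2nT^2S_T=\nu n^2t^3$, for $t\ge1$ the first two terms in \eqref{eq:main} sum to at most $3\nu n^2t$. This is \eqref{eq:rate}.
\end{proof}

\subsection{Spectral local synchronization guarantee}\label{sec:local}
Let $\est y$ be a point nearest to $z$ in some subset of a normed space. For every $y$ in that subset,
\begin{equation}\label{eq:nearest}
\norm{\est y-y}\le\norm{\est y-z}+\norm{z-y}\le2\norm{z-y}.
\end{equation}
The local synchronization stage takes a nearest point twice.

\begin{proposition}\label{prop:round}
For every $k\in[T]$, $\;d(k)\norm{\est g(k)-g^*(k)}_2\le4\norm{\Delta(k)}_F$.
\end{proposition}

\begin{proof}
Fix $k$ and drop it from the notation. Put $M=\est G+dI_n=dG^*+\Delta$ and $X=nuu^\He$, where $u$ is the eigenvector chosen by the estimator. For unit vectors $v$, the quantity
\[
\norm{M-dn\,vv^\He}_F^2=\norm{M}_F^2-2dn\,v^\He Mv+d^2n^2
\]
is smallest at $v=u$. So $dX$ is nearest to $M$ in the set $\{dn\,vv^\He:\norm{v}_2=1\}$, which contains $dG^*$.

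Next, $X_{i1}=nu_i\overline{u_1}=n|u_i||u_1|\,\est g_i$ is a nonnegative multiple of $\est g_i$. So $\est g$ is nearest to $Xe_1$ in $\calC_n$. This set contains $g^*$, and $g^*=G^*e_1$ by Assumption \ref{as:anchor}. Using \eqref{eq:nearest} at each end,
\begin{equation}\label{eq:chain}
d\norm{\est g-g^*}_2\le2d\norm{(X-G^*)e_1}_2\le2\norm{dX-dG^*}_F\le4\norm{M-dG^*}_F=4\norm{\Delta}_F .
\end{equation}
This also covers a repeated top eigenvalue and zero entries of $u$, since \eqref{eq:nearest} does not require the nearest point to be unique.
\end{proof}

Squaring and summing over $k$ gives $\dmin^2\norm{\est g-g^*}_2^2\le16\norm{\Delta}_F^2$. With Theorem \ref{thm:main}, this proves the following.

\begin{corollary}[Main result: $g^*$ recovery]\label{cor:main}
In the setting of Theorem \ref{thm:main}, suppose that $\dmin>0$. With probability at least $1-\delta$,
\[
\norm{\est g-g^*}_2^2\le\frac{C}{\dmin^2}\Big(\frac{\mu\bar d^2nT^2S_T}{1+t^2}\,\ind_{\tau^*<T}+\nu n^2\min\{1+t,T\}+r\Big).
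\]
If $t\ge1$, then on the same event, with $p_{\min}=\min_kp(k)$,
\begin{align}
\norm{\est g-g^*}_2^2&\le C\Big(\sigma^{4/3}n^{5/3}T^{2/3}S_T^{1/3}+\sigma^2\log(4/\delta)\Big)&&\text{(AGN)},\label{eq:agn}\\
\norm{\est g-g^*}_2^2&\le C\,\frac{\tilde f^{2/3}(\mu\bar d^2)^{1/3}}{(1-\eta)^2p_{\min}^2}\,n^{5/3}T^{2/3}S_T^{1/3}&&\text{(Outliers)}.\label{eq:out}
\end{align}
\end{corollary}

\begin{remark}[Comparison with \cite{ACT}]
The AGN cases of Theorem \ref{thm:main} and Corollary \ref{cor:main} imply Theorem 1 and Corollary 1 of \cite{ACT}. The Outliers cases imply its Theorem 2 and Corollary 2. The statements there are slightly weaker: the fraction in \eqref{eq:main} is replaced by its maximum with $\mu\bar d^2nS_T$, and the simplified rates assume further lower bounds on $T$ besides $t\gtrsim1$.

For sparse graphs, the intermediate estimate \cite[Lemma 3]{ACT} can be finer than Lemma \ref{lem:var}, and we do not reprove it. The main results of \cite{ACT} do not retain that gain, because they multiply all of $\tilde f$, including $Q^2\log(1/\delta)$, by $n^2\tau$. This is why no second moment has to be computed.
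\end{remark}

The middle inequality of \eqref{eq:chain} bounds one column by a whole matrix. Keeping track of that column saves a factor $n$, as shown in Appendix \ref{app:sharper}.

\begin{proposition}[Better dependence on $n$]\label{prop:sharper}
Suppose that $d(k)=d>0$ for all $k$. For each $\tau\in[T]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\norm{\est g-g^*}_2^2\le\frac{9T^2S_T}{\tau^2}\,\ind_{\tau<T}+\frac{C\kappa^2}{d^2}\big(n\tau+\log(2/\delta)\big).
\]
In this case, under the hypotheses of \eqref{eq:agn} and \eqref{eq:out}, those bounds hold with $n^{2/3}$ in place of $n^{5/3}$.
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}
The estimator of \cite{ACT} is built from three nearest-point maps: onto low frequencies, onto rank-one matrices of fixed trace, and onto vectors of phases. Pythagoras' theorem splits the error of the first, and the triangle inequality controls the other two. The noise enters only through \eqref{eq:mgf}. Hence \eqref{eq:alltau}, and the resulting bound on $\est g-g^*$, remain true for noise that is dependent across edges or time, provided that \eqref{eq:mgf} holds. We do not claim that the dependence on $n$ in Proposition \ref{prop:sharper} is optimal.

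\appendix
\section{Proof of Proposition \ref{prop:sharper}}\label{app:sharper}
Fix $k$ and use the notation of the proof of Proposition \ref{prop:round}. Since $\est G$ has zero diagonal, $\Tr M=dn>0$, so the top eigenvalue $\lambda$ of $M$ is positive. The vector $w=d^{-1}uu^\He Me_1=\frac{\lambda}{dn}Xe_1$ is thus a positive multiple of $Xe_1$, and $\est g$ is also nearest to $w$ in $\calC_n$. From $Me_1=dg^*+\Delta e_1$ we get the orthogonal decomposition
\[
d(w-g^*)=uu^\He\Delta e_1-d(I_n-uu^\He)g^* .
\]
Moreover $\norm{(I_n-uu^\He)g^*}_2^2=n-|u^\He g^*|^2=\norm{X-G^*}_F^2/(2n)$, and $d\norm{X-G^*}_F\le2\norm{\Delta}_F$ by \eqref{eq:chain}. Restoring $k$, we conclude from \eqref{eq:nearest} that
\begin{equation}\label{eq:column}
d^2\norm{\est g(k)-g^*(k)}_2^2\le4\norm{\Delta(k)e_1}_2^2+\frac8n\norm{\Delta(k)}_F^2 .
\end{equation}

Let $\Pi$ act on $\matH$ by applying $P_\tau$ and then keeping only the off-diagonal entries of the first row and column. These two orthogonal projections commute, so $\Pi$ is an orthogonal projection, of rank $2(n-1)\tau$. The first column of $\Gs(k)$ is $g^*(k)-e_1$, and $P_\tau^\perp$ annihilates constant sequences. By \eqref{eq:poincare} and Lemma \ref{lem:var}, with probability at least $1-\delta/2$,
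\[
\sum_k\norm{\Delta(k)e_1}_2^2=d^2\norm{P_\tau^\perp g^*}_2^2+\tfrac12\norm{\Pi R}_F^2
\le\frac{d^2T^2S_T}{4\tau^2}\,\ind_{\tau<T}+64\kappa^2\big(2n\tau+\log(2/\delta)\big).
\]
Sum \eqref{eq:column} over $k$, and bound $\norm{\Delta}_F^2$ by \eqref{eq:alltau} with $\mu=1$ and failure probability $\delta/2$. A union bound gives the first claim.

For the second claim, the case $\nu=0$ is trivial, so take $\tau=\tau^*$ with $1\le t<\infty$. After multiplication by $d^2$, the first term of the bound is at most $9d^2T^2S_T/t^2\le9\nu nt$. The second is at most $C(\nu nt+r)$, by \eqref{eq:absorb} with $m=n\tau^*+1$ and $\tau^*\le2t$. Finally, $\nu nt=\nu^{2/3}(\mu\bar d^2)^{1/3}n^{2/3}T^{2/3}S_T^{1/3}$. \qed

\end{document}
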